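\documentclass[conference]{IEEEtran}
\usepackage{amsthm,amsfonts,amssymb,amsmath}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\mv}{mv}

\begin{document}
\title{Multiclass Rank Aggregation\\ for All Objectives at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given $C$ classes of rankings of $n$ elements, we compute a list of $(2C)^{O(1/\epsilon^2)}\log n$ permutations that represents all $n!$ possible aggregates: For every permutation, some member of the list has the same Kendall $\tau$ distance to every class, up to a factor $1\pm\epsilon$. The algorithm is randomized and takes time $f(\epsilon)\,C^{O(1/\epsilon^2)}N^{O(1)}$ on inputs of size $N$. One list approximately solves the minmax problem for all class weights, as well as problems with outliers, lower bounds on distances, or several aggregates. We conclude with examples showing, without any complexity assumption, that the exponent $1/\epsilon^2$ is optimal for such lists.
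\end{abstract}

\section{Introduction}
Rank aggregation summarizes a collection of rankings by a single ranking, and is used in voting, information retrieval and comparative genomics. Its classical form, due to Kemeny~\cite{kemeny}, minimizes the total Kendall $\tau$ distance to the input. This problem is NP-hard~\cite{btt}, has simple constant approximations~\cite{acn}, and admits a polynomial time approximation scheme (PTAS)~\cite{ks}. Minimizing the largest distance is also NP-hard~\cite{bachmaier}, even for three rankings~\cite{madarasi}.

Li and Milenkovic~\cite{lm} considered rankings that are divided into classes $\Sigma^1,\ldots,\Sigma^C$, such as groups of voters or of related genomes. They gave $2$-approximations for the problem
\begin{align*}
\textbf{MinMax:}\quad \min_{\pi}\max_k\ \lambda_k\, d(\pi,\Sigma^k),
\end{align*}
where $\lambda_k>0$ and $d(\pi,\Sigma^k)$ is the average or the smallest distance from $\pi$ to a member of $\Sigma^k$. The factor $2$ is the best published worst case guarantee that we know of, even for singleton classes; see~\cite{ac}, where improving it is described as a major challenge.

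The \textbf{MinMax} objective is one way of asking a more basic question: \emph{Which compromises between the classes are possible?} The weights may not be known in advance. One may wish to disregard a few classes, to keep the aggregate far from some of them, or to make all classes disagree with it by the same amount. Each of these requirements depends only on the \emph{profile} $(d(\pi,\Sigma^1),\ldots,d(\pi,\Sigma^C))$ of the aggregate. We therefore propose to compute all achievable profiles, up to a factor $1\pm\epsilon$ in each coordinate, together with permutations that achieve them. We call such a list of permutations an $\epsilon$-\emph{cover}.

A cover is in particular an approximate Pareto set in the sense of Papadimitriou and Yannakakis~\cite{py}. Their general bound on the size of such sets is exponential in the number of objectives, and so is polynomial only for constant $C$. The closest results for an unbounded number of objectives concern strings under the Hamming distance. There, the minmax problem has a PTAS~\cite{lmw}, with running time $N^{O(1/\epsilon^2)}$ in~\cite{ms}, and it has no scheme with running time $f(\epsilon)N^{O(1)}$ unless FPT${}={}$W[1]~\cite{cygan}. These schemes optimize one objective. They also round coordinates independently, which is not possible for the pairwise comparisons of a ranking.

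The main result of this work (Theorem~\ref{main}) is that an $\epsilon$-cover under the Kendall $\tau$ distance can be computed in time
$$f(\epsilon)\,C^{O(1/\epsilon^2)}\,N^{O(1)},$$
for any number of classes. Furthermore, the exponent of $C$ is optimal up to a constant factor, since even an approximate Pareto set may need $C^{\Omega(1/\epsilon^2)}$ members (Theorem~\ref{lower}). Scanning the cover gives a $(1+\epsilon)$-approximation for \textbf{MinMax}, with the exponent known for strings. The cover also controls distances from below, which no \textbf{MinMax} guarantee does. The function $f$ is doubly exponential, so the result is a theoretical one.

The proof has two parts. The first is a sampling theorem for sums of independently chosen orthogonal vectors (Theorem~\ref{walk}). It combines a potential argument of the kind used in~\cite{hr,ttv} with an information bound on selection bias in the spirit of~\cite{rz}. The link between the two is a random update that draws a different test in every block. The second part applies this theorem twice to a decomposition of permutations. It uses random shifting as in~\cite{arora} and low rank approximation as in~\cite{fk}. Dividing a ranking into intervals on which an additive error is affordable is an idea from~\cite{ks}.

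\section{Mathematical Preliminaries}
Let $[n]=\{1,\ldots,n\}$ with $n\geq2$, and let $\bS_n$ be the set of permutations of $[n]$. The position of the element $v$ in $\pi$ is $\pi(v)$. The Kendall $\tau$ distance $d_\tau(\pi,\sigma)$ counts the pairs of elements that $\pi$ and $\sigma$ order differently. A class $\Sigma^k$ is a nonempty multiset of $m_k$ permutations. We put $M=\sum_k m_k$ and $N=nM$, and denote the $med$-$\tau$ distance of~\cite{lm} by
$$d_k(\pi)=\frac1{m_k}\sum_{\sigma\in\Sigma^k}d_\tau(\pi,\sigma).$$
The $min$-$\tau$ distance replaces this average by a minimum.

\begin{definition}
A set $\cL\subseteq\bS_n$ is an $\epsilon$-\emph{cover} if for every $\pi^*\in\bS_n$ there is a $\pi\in\cL$ such that
$$(1-\epsilon)d_k(\pi^*)\leq d_k(\pi)\leq(1+\epsilon)d_k(\pi^*)\quad\text{for all }k\in[C].$$
It is an $\epsilon$-\emph{Pareto set} if only the upper bounds are required.
\end{definition}

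We describe permutations relative to a \emph{base} ranking. Let $e_k$ be a member of $\Sigma^k$ that minimizes $d_k$.

\begin{lemma}\label{base}
Let $\pi\in\bS_n$, let $j$ minimize $d_j(\pi)$, and put $e=e_j$. Then $d_\tau(\pi,e)+d_k(e)\leq7d_k(\pi)$ for all $k$.
\end{lemma}
\begin{proof}
We have $d_j(\sigma)\leq d_\tau(\sigma,\pi)+d_j(\pi)$. Averaging over $\sigma\in\Sigma^j$ gives $d_j(e)\leq2d_j(\pi)$. Hence $d_\tau(\pi,e)\leq d_j(\pi)+d_j(e)\leq3d_k(\pi)$, and $d_k(e)\leq d_\tau(\pi,e)+d_k(\pi)\leq4d_k(\pi)$.
\end{proof}

Once a base $e$ is chosen, we rename the elements so that $e$ is the identity. The \emph{inversion vector} of a map $y:[n]\to[n]$ has entries $x^y_{uv}=\one\{y(u)>y(v)\}$ for $u<v$. Sorting the elements by $y$, with ties resolved as in $e$, gives a permutation with the same inversion vector. Let $g^k$ be the average of $x^\sigma$ over $\sigma\in\Sigma^k$, and let $w_k=\|g^k\|_1=d_k(e)$. Unmarked norms are Euclidean, or Frobenius for matrices, so $\|g^k\|^2\leq w_k$. For a binary vector $x$ with $|x|$ ones, define
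\begin{align}\label{phi}
\Phi_k(x)=\|x-g^k\|_1=|x|+w_k-2\ip{g^k}{x}.
\end{align}
Then $d_k(\pi)=\Phi_k(x^\pi)$.

Besides Bernstein's inequality and basic properties of entropy, we use three known results.
\begin{itemize}
\item $\sum_v|\pi(v)-\sigma(v)|\leq2d_\tau(\pi,\sigma)$ for all $\pi,\sigma\in\bS_n$~\cite{dg}.
\item A doubly stochastic $B\times B$ matrix has permanent at least $B!/B^B$~\cite{egor,falik}.
\item Suppose that concave functions $F_1,\ldots,F_T$, with gradients of norm at most $A$, are revealed one at a time on a compact convex set of diameter $O(1)$. Projected gradient ascent chooses $\theta^i$ before seeing $F_i$ and achieves $\sum_iF_i(\theta^i)\geq\max_\theta\sum_iF_i(\theta)-O(A\sqrt T)$~\cite{zink}.
\end{itemize}

Throughout, $t$ is an integer larger than a suitable absolute constant, and
$$K=t^t,\qquad\Gamma=2^{t^3}.$$
We will take $t=\Theta(1/\epsilon)$. All constants in $O(\cdot)$ and all degrees of polynomials are absolute. For readability, square roots, exponentials, logarithms and singular vectors are treated as exact. The estimates tolerate small errors in them, so polynomially many bits suffice. The linear programs used for permutations have integer constraint data.

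\section{Approximate Aggregation for All Objectives}
Our goal is the following result.

\begin{theorem}\label{main}
For $0<\epsilon\leq1/2$, there is a randomized algorithm that outputs at most $(2C)^{O(1/\epsilon^2)}\log n$ permutations, which form an $\epsilon$-cover with probability at least $1-2^{-n}$. It runs in time $f(\epsilon)\,C^{O(1/\epsilon^2)}N^{O(1)}$, where $f(\epsilon)=\exp(2^{O(1/\epsilon^3)})$.
\end{theorem}

By~\eqref{phi}, we need to reproduce the number of ones and $C$ inner products of an unknown vector. We first do so when the vector consists of blocks that can be chosen independently. We then reduce permutations to this case, and finally turn to specific objectives and to partial rankings.

\subsection{Independent blocks}
Consider a Euclidean space that is an orthogonal sum of $B$ \emph{blocks}, and write $x_b$ for the component of $x$ in block $b$. In each block we are given a finite list $X_b$ of vectors. Each listed vector has a \emph{score} $\rho(x_b)\in[0,\|x_b\|^2]$. Put $X=X_1\times\cdots\times X_B$ and $\rho(x)=\sum_b\rho(x_b)$. We are also given \emph{test} vectors $g_j$ with weights $\omega_j>0$, where $\sum_j\omega_j\leq1$, and numbers $R>0$, $\rho^*\geq0$ and $\Lambda\geq1$.

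\begin{theorem}\label{walk}
There is a randomized algorithm, Block-Walk, whose running time is polynomial in $\Lambda$, $\Gamma$ and the size of these data, and which has the following property. For every $x^*\in X$ with $\|x^*\|^2=R$ and $\rho(x^*)=\rho^*$, with probability at least $e^{-\Lambda}/(\Lambda\Gamma)$ it outputs an $x\in X$ such that
\begin{align}
&\|x\|^2\leq2R,\qquad|\rho(x)-\rho^*|\leq5R/t,\label{normok}\\
&|\ip{g_j}{x-x^*}|\leq2\|g_j\|\sqrt{\frac{R\,(\ln(1/\omega_j)+\Gamma)}{\Lambda}}\ \ \text{for all }j.\label{testok}
\end{align}
\end{theorem}

The algorithm does not know $x^*$. Its success probability does not depend on the number of blocks or on the lengths of the lists. We establish~\eqref{normok} and~\eqref{testok} in turn.

\textbf{Norms and scores.} Discard all listed vectors with $\|x_b\|^2>R$. Call $x_b$ \emph{light}, or of type $0$, if $\|x_b\|^2\leq R/t^5$. Otherwise call it \emph{heavy}, and let its type be the pair
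$$\big(\lfloor\log_{1+1/t}(t^5\|x_b\|^2/R)\rfloor,\ \lfloor t\rho(x_b)/\|x_b\|^2\rfloor\big).$$
Number the heavy types $1,\ldots,Q$, where $Q=O(t^2\log t)$. For two heavy vectors of one type, both the scores and the squared norms differ by at most $2/t$ times the squared norm of either vector.

Let $n_i$ be the number of components of $x^*$ of type $i$. Since $n_1+\cdots+n_Q\leq t^5$, a random guess of these numbers is correct with probability $(t^5+1)^{-Q}$. Let $\cP$ be the set of product distributions on $X$ for which $\bE\|x\|^2=R$, $\bE\rho(x)=\rho^*$, and the expected number of components of type $i$ is $n_i$ for each $i$. We identify a product distribution with its list of marginals. Then $\cP$ is a polytope, and it contains the point mass at $x^*$.

\begin{lemma}\label{normlem}
A sample from any $\mu\in\cP$ satisfies~\eqref{normok} with probability at least $\kappa\triangleq\frac12(3t^3)^{-Q}$.
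\end{lemma}
\begin{proof}
Let $\mathcal E$ be the event that exactly $n_i$ components have type $i$, for every $i\geq0$. Form a matrix with one row per block and $n_i$ columns per type $i$, with entries $\bP(x_b\text{ has type }i)/n_i$. It is doubly stochastic, and its permanent is $\bP(\mathcal E)\prod_in_i!/n_i^{n_i}$. The sequence $\zeta(m)=m!\,e^m/m^m$, with $\zeta(0)=1$, is increasing, and $\zeta(m)\leq e\sqrt m$ for $m\geq1$. The permanent bound thus gives
$$\bP(\mathcal E)\geq\frac{\zeta(B)}{\zeta(n_0)}\prod_{i=1}^Q\frac1{\zeta(n_i)}\geq2\kappa.$$

On $\mathcal E$, the total score of the heavy components is within $2R/t$ of the corresponding total for $x^*$. So is its unconditional expectation. Hence on $\mathcal E$ it is within $4R/t$ of its expectation.

The total score of the light components is a sum of independent terms in $[0,R/t^5]$, with variance at most $R^2/t^5$. By Bernstein's inequality, it deviates from its expectation by more than $R/t$ with probability at most $2e^{-t^3/3}$.

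Both statements also hold for squared norms. As $\ln(1/\kappa)=O(t^2\log^2t)$, we have $4e^{-t^3/3}\leq\kappa$, and the claim follows.
\end{proof}

\textbf{Tests.} We may assume that $\|g_j\|=1$. Put
$$\beta=\Lambda/R,\qquad\eta_j=\sqrt{(\ln(1/\omega_j)+\Gamma)/\beta}.$$
Let $S$ be the indexed family of \emph{steps} consisting of $0$ and all vectors $\pm\eta_jg_j$. Define a distribution $\bar\omega$ on $S$ by giving mass $\omega_j/4$ to each of $\pm\eta_jg_j$, and the remaining mass, which is at least $1/2$, to $0$.

The algorithm maintains an estimate $z$ of $x^*$. For fixed $z$, a step $s$ and a distribution $\theta$ on $S$, define
\begin{align*}
\gamma_{s,b}(x_b)&=\beta\big(\|x_b-z_b\|^2-\|x_b-z_b-s_b\|^2\big),\\
Z(x)&=\max_{s\in S}\Big[\sum_b\gamma_{s,b}(x_b)+\ln\bar\omega_s\Big],\\
F(\theta,x)&=\sum_b\ln\sum_{s\in S}\theta_s\,e^{\gamma_{s,b}(x_b)}.
\end{align*}
Thus $Z$ measures the progress toward $x$ made by the best single step. In contrast, $F$ measures the progress made when every block draws its own step from $\theta$.

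The zero step shows that $Z\geq-1$. Moreover, $\sum_b\gamma_{s,b}(x_b)=\beta(2\ip{s}{x-z}-\|s\|^2)$. If $Z(x)\leq\Gamma-2$, this sum is at most $\beta\eta_j^2$ for $s=\pm\eta_jg_j$. Therefore
\begin{align}\label{Zsmall}
Z(x)\leq\Gamma-2\ \Longrightarrow\ |\ip{g_j}{x-z}|\leq\eta_j\ \text{ for all }j.
\end{align}

The next lemma is the core of the argument. It produces a distribution $\mu$ whose samples are close to $z$ in all tests, unless independent steps from $\theta$ make progress toward $x^*$.

\begin{lemma}\label{game}
Given $z$ and $\cP$, one can compute in polynomial time a $\mu\in\cP$ and a distribution $\theta$ on $S$ such that
$$\bE_{x\sim\mu}Z(x)\leq F(\theta,x^*)+2.$$
\end{lemma}
\begin{proof}
The function $F(\theta,\mu)\triangleq\bE_{x\sim\mu}F(\theta,x)$ is concave in $\theta$ and linear in the marginals of $\mu$. Let $\Theta$ be the set of distributions on $S$ whose entries are all at least $1/(2B|S|)$. On $\Theta$, every partial derivative of $F$ in $\theta$ lies in $[0,2B^2|S|]$.

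Run gradient ascent on $\Theta$ against the functions $F(\cdot,\mu^i)$, where $\mu^i$ minimizes $F(\theta^i,\cdot)$ over $\cP$ and is found by linear programming. After polynomially many rounds $T$, the average regret is at most $1$. Let $\theta$ be the average of the $\theta^i$, and let $\mu\in\cP$ be the product distribution with the averaged marginals. For all $\theta'\in\Theta$,
\begin{align*}
F(\theta',\mu)&\leq\frac1T\sum_iF(\theta^i,\mu^i)+1\\
&\leq\frac1T\sum_iF(\theta^i,x^*)+1\leq F(\theta,x^*)+1.
\end{align*}
Any distribution $\nu$ on $S$ can be moved into $\Theta$ by mixing in the uniform distribution with weight $1/(2B)$. This lowers $F$ by at most $-B\ln(1-1/(2B))\leq1$. Hence
\begin{align}\label{allnu}
F(\nu,\mu)\leq F(\theta,x^*)+2\quad\text{for every }\nu.
\end{align}

Now draw $x\sim\mu$. Let $J$ be the first step that attains the maximum in $Z(x)$, and let $\nu$ be the law of $J$. For a distribution $\nu'$ and real numbers $a_s$, Jensen's inequality gives
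$$\sum_s\nu'_sa_s\leq\ln\sum_s\nu_se^{a_s}+\mathrm{KL}(\nu'\|\nu).$$
Apply this with $\nu'$ the law of $J$ given $x_b$, and with $a_s=\gamma_{s,b}(x_b)$. Taking expectations and summing over $b$, we obtain
$$\bE\sum_b\gamma_{J,b}(x_b)\leq F(\nu,\mu)+\sum_bI(J;x_b).$$
Since the components $x_b$ are independent,
$$\sum_bI(J;x_b)\leq I(J;x)\leq H(J)\leq\bE\ln(1/\bar\omega_J).$$
Thus $\bE Z(x)\leq F(\nu,\mu)$, and~\eqref{allnu} completes the proof.
\end{proof}

\begin{center}
\begin{tabular}{p{0.93\columnwidth}}
\hline
\textbf{Block-Walk}\\
1: Guess $n_1,\ldots,n_Q$ at random. Stop if $\cP$ is empty.\\
2: Set $z=0$. Choose $i$ uniformly with $0\leq i<\lceil3\Lambda\rceil$.\\
3: Repeat $i$ times, tossing a fair coin each time:\\
\quad Heads: Draw $s\sim\bar\omega$ and add $s$ to $z$.\\
\quad Tails: Compute $\theta$ by Lemma~\ref{game}. Independently for each block $b$, draw $s\sim\theta$ and add $s_b$ to $z_b$.\\
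4: Compute $\mu$ by Lemma~\ref{game} and output $x\sim\mu$.\\
\hline
\end{tabular}
\end{center}

\begin{proof}[Proof of Theorem~\ref{walk}]
Suppose that the guess in line~1 is correct. Let $\Psi(z)=\exp(-\beta\|x^*-z\|^2)\leq1$. In expectation, a heads move multiplies $\Psi$ by at least $e^{Z(x^*)}$, and a tails move multiplies it by exactly $e^{F(\theta,x^*)}$. Call $z$ \emph{good} if both of these factors are at most $4$. At any other point, one move at least doubles $\Psi$ in expectation.

Let $\psi_i$ be the expectation of $\Psi$ after $i$ moves, and let $p_i$ be the probability that $z$ is then good. We have
$$\psi_0=e^{-\Lambda},\qquad\psi_{i+1}\geq2(\psi_i-p_i).$$
Suppose that $p_i\leq\psi_0/4$ for all $i<\lceil3\Lambda\rceil$. By induction $\psi_{i+1}\geq\frac32\psi_i$, and so $\psi_{\lceil3\Lambda\rceil}>1$, which is impossible. Hence line~4 is reached at a good point with probability at least $e^{-\Lambda}/(16\Lambda)$.

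At a good point, Lemma~\ref{game} gives $\bE[Z(x)+1]\leq5$. By Markov's inequality,
$$\bP(Z(x)>\Gamma-2)\leq5/(\Gamma-1)\leq\kappa/2.$$
By Lemma~\ref{normlem}, with probability at least $\kappa/2$ the output satisfies both~\eqref{normok} and $Z(x)\leq\Gamma-2$. We also have $Z(x^*)\leq\ln4$. Applying~\eqref{Zsmall} to $x$ and to $x^*$ gives~\eqref{testok}. The overall success probability is at least
$$(t^5+1)^{-Q}\cdot\frac{e^{-\Lambda}}{16\Lambda}\cdot\frac\kappa2\geq\frac{e^{-\Lambda}}{\Lambda\Gamma},$$
because $Q\log t=O(t^2\log^2t)$.
\end{proof}

\subsection{Permutations}
Fix a target $\pi^*\in\bS_n$. Choose the base by Lemma~\ref{base}, and let $R=|x^{\pi^*}|$ from now on. It suffices to reproduce each $d_k(\pi^*)$ with error $O((R+w_k)/t)$. All calls of Block-Walk use
$$\Lambda=16t^2\ln C+\Gamma^2.$$
They succeed with probability at least $1/W$, where $W=\lceil\Lambda\Gamma e^\Lambda\rceil$.

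\textbf{Step 1: Decomposing a permutation.} Given $a\in[t]$, define the lengths
$$\ell_0=1,\qquad\ell_h=t^{a+(h-1)t}\quad(h\geq1).$$
Let $h_{\max}$ be the least $h$ with $\ell_h\geq tn$. Given an offset $o\in[\ell_{h_{\max}}]$, cut the integers just before every point congruent to $o$ modulo $\ell_h$. The nonempty intersections of the resulting pieces with $[n]$ are the \emph{intervals of level} $h$.

A \emph{node} $b$ consists of a level $h\in[h_{\max}]$ and an interval $I$ of that level. Its \emph{cells} are the intervals of level $h-1$ inside $I$, numbered from left to right. There are at most $K$ cells. Each has $c=\ell_{h-1}$ elements, except that the first and the last may have fewer. Let $p(v)$ be the number of the cell containing $v$. The node \emph{owns} the pairs $u,v\in I$ with $p(u)<p(v)$. Every pair is owned by at most one node.

A \emph{labeling} $q$ of the node assigns a cell number $q(v)$ to each $v\in I$. It \emph{moves} $v$ if $q(v)\neq p(v)$. For $h\geq2$, we require that $|q(v)-p(v)|\geq t$ whenever $v$ is moved. The \emph{load} of $q$ is the largest number of elements with one label, and its \emph{length} is
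$$D(q)=c\sum_{v\in I}|q(v)-p(v)|.$$
Let $x(q)$ be the binary vector with entries $\one\{q(u)>q(v)\}$ on the pairs owned by the node, and zero entries elsewhere.

Suppose that every node $b$ has a labeling $q_b$. If some node moves $v$, the \emph{destination} of $v$ consists of the highest such node $b$ and its cell $q_b(v)$. A map $y:[n]\to[n]$ \emph{realizes} the labelings if
\begin{itemize}
\item $y(v)=v$ when no node moves $v$, and otherwise $y(v)$ lies in the destination cell of $v$;
\item on the elements with any one destination, $y$ is either constant or injective.
\end{itemize}
One realization always exists: Send each moved element to the left endpoint of its destination cell. The next lemma shows that the labelings of different nodes hardly interact.

\begin{lemma}\label{glue}
If $y$ realizes $(q_b)$, then
$$\Big\|x^y-\sum_bx(q_b)\Big\|_1\leq\frac3t\sum_bD(q_b).$$
\end{lemma}
\begin{proof}
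Consider a pair $u<v$. If no node moves either element, both vectors vanish on the pair. Otherwise, let $h$ be the highest level at which one of them is moved. Call that element $w$ and the other one $w'$. Each of $y(u),y(v)$ lies in the cell named by the level $h$ label of the respective element.

If $u,v$ lie in different intervals of level $h$, then $y(u)<y(v)$. The owner of the pair, if any, has level above $h$ and moves neither element. So both entries are zero. If $u,v$ lie in different cells of one node of level $h$ and have different labels there, both entries equal $\one\{q(u)>q(v)\}$, where $q$ is the labeling of that node.

The entries can therefore differ in only two cases: (i) $u,v$ lie in the same cell; (ii) they lie in different cells of one node, have equal labels, and $y(u)>y(v)$. Neither case occurs for $h=1$, where cells are singletons.

For $h\geq2$, charge the pair to $w$. Case (i) allows at most $c$ choices of $w'$. In case (ii), either $w'$ is not moved at level $h$ and belongs to the destination cell of $w$, or $w'$ has the same destination as $w$ and $y(w')\neq y(w)$. Each alternative allows at most $c$ choices. Thus $w$ is charged at most $3c$ times, while its highest move contributes at least $tc$ to the total length.
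\end{proof}

\begin{lemma}\label{decomp}
For some $a$ and $o$, there are labelings $q_b^*$, each of load at most twice the cell length $c$ of its node, such that
$$\sum_bD(q_b^*)\leq4R,\qquad\Big\|x^{\pi^*}-\sum_bx(q_b^*)\Big\|_1\leq\frac{36R}t.$$
\end{lemma}
\begin{proof}
Let $\delta_v=|\pi^*(v)-v|$, so that $\sum_v\delta_v\leq2R$. For $\delta_v>0$, let $h=h(v)$ be the least positive level with $\ell_h\geq t\delta_v$. Call such a $v$ \emph{regular} if (i) $v$ and $\pi^*(v)$ lie in one interval of level $h$, and (ii) $h=1$ or $\delta_v\geq t\ell_{h-1}$. Call it \emph{irregular} otherwise.

Choose $a$ and then $o$ uniformly at random. Condition (i) fails with probability $\delta_v/\ell_h\leq1/t$ for each $a$. If (ii) fails, then $|\log_t\delta_v-\log_t\ell_{h-1}|<1$, and $\log_t\ell_{h-1}$ is an integer congruent to $a$ modulo $t$. This is possible for at most two values of $a$. We may hence fix $a,o$ so that the sum of $\delta_v$ over the irregular elements is at most $6R/t$.

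Starting from the map $\pi^*$, return the irregular elements $v$ to their positions $v$ one at a time, and call the final map $y$. At all times, a position holds at most two elements. Returning $v$ thus changes at most $2(\delta_v+1)\leq4\delta_v$ entries of the inversion vector. Consequently, $\|x^{\pi^*}-x^y\|_1\leq24R/t$.

For each regular $v$, let its node of level $h(v)$ move it to the cell containing $\pi^*(v)$. Make no other moves. By (i) and (ii), these are valid labelings. A label is held by at most $c$ unmoved and at most $c$ moved elements. The move of $v$ has length at most $\delta_v+c\leq2\delta_v$, so the total length is at most $4R$. Finally, $y$ realizes these labelings, and Lemma~\ref{glue} contributes a further error of at most $12R/t$.
\end{proof}

\textbf{Step 2: A list for each node.} Within a node, inversions depend quadratically on the choices of the elements. We control them by linear tests in a few subspaces of small dimension. Let $w_{k,b}$ be the sum of the entries of $g^k$ on the pairs owned by $b$. Note that $\sum_bw_{k,b}\leq w_k$.

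\begin{lemma}\label{node}
Let $b$ be a node of level at least $2$, and let $q^*$ be a labeling of $b$ with load at most $2c$ and length $D^*>0$. Given $D^*$, one call of Block-Walk finds, with probability at least $1/W$, a labeling $q$ such that $D(q)\leq2D^*$ and
\begin{align}
\big||x(q)|-|x(q^*)|\big|&\leq19D^*/t,\label{node1}\\
|\ip{g^k}{x(q)-x(q^*)}|&\leq5(D^*+w_{k,b})/t\ \ \text{for all }k.\label{node2}
\end{align}
\end{lemma}
\begin{proof}
Represent a labeling by the matrix $\phi(q)\in\bR^{I\times[K]}$ with entries
$$\phi(q)_{vi}=\sqrt c\,\big(\one\{q(v)>i\}-\one\{p(v)>i\}\big).$$
Row $v$ depends only on $q(v)$, and $\|\phi(q)\|^2=D(q)$. We take the rows as blocks, list one vector for each permitted label, and use squared norms as scores. The target is $\phi(q^*)$.

There are two kinds of tests. For each cell $\alpha$ and each $i\in[K]$, take the matrix that equals $1/\sqrt c$ at the entries $(v,i)$ with $p(v)=\alpha$, and zero elsewhere. It has norm at most $1$, and we give it weight $1/(2K^2)$.

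Next, let $G^k\in\bR^{I\times I}$ have entry $g^k_{uv}$ if $p(u)<p(v)$, and zero otherwise. Then $\|G^k\|^2\leq w_{k,b}$. Let $V_k$ be the span of its first $Kt^2$ left and its first $Kt^2$ right singular vectors, or of all of them if there are fewer. Let $U_k$ be the space of matrices whose $K$ columns lie in $V_k$, and let $\Pi_k$ be the orthogonal projection onto $U_k$. We have $\dim U_k\leq2K^2t^2\leq K^3$. Normalizing the points of a grid gives a $\frac12$-net of the unit sphere of $U_k$ with at most $2^{K^4}$ points. We use these points as tests, with weight $2^{-K^4}/(2C)$ each.

Suppose that the call succeeds, and put $\Delta=\phi(q)-\phi(q^*)$. By~\eqref{normok}, we have $D(q)\leq2D^*$ and $|D(q)-D^*|\leq5D^*/t$. In particular, $\|\Delta\|\leq3\sqrt{D^*}$. Recall that $\Gamma$ exceeds any fixed power of $K$ for large $t$. By~\eqref{testok} and the choice of $\Lambda$, the inner product of $\Delta$ with a test of the first kind is at most $\eta\triangleq\sqrt{D^*}/K^3$ in absolute value. For a test of the second kind, it is at most $\sqrt{D^*}/(2t)$. The latter bound implies
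\begin{align}\label{proj}
\|\Pi_k\Delta\|\leq\sqrt{D^*}/t\quad\text{for all }k.
\end{align}

Let $n_{\alpha i}$ count the elements with $p(v)=\alpha$ and $q(v)=i$, and define $n^*_{\alpha i}$ likewise for $q^*$. The tests of the first kind measure $\sum_{i'>i}(n_{\alpha i'}-n^*_{\alpha i'})$, and this sum vanishes for $i=0$. So $|n_{\alpha i}-n^*_{\alpha i}|\leq2\eta$. Since $D^*\leq K^2c^2$, the load of $q$ is at most $2c+2K\eta\leq3c$.

\emph{Proof of~\eqref{node1}.} For an owned pair, write
$$\one\{q(u)>q(v)\}=\one\{q(u)>p(v)\}+\one\{p(u)>q(v)\}+\chi.$$
The term $\chi$ depends only on the two cells and the two labels. It satisfies $|\chi|\leq2$, and it vanishes unless both elements are moved. Summed over all owned pairs, the first two terms count, for each moved $v$, the elements in the cells strictly between $p(v)$ and $q(v)$. These cells are full. If $\mv(q)$ is the number of moved elements, we obtain
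$$|x(q)|=D(q)-c\mv(q)+Y(q),$$
where $Y(q)$ is a quadratic form in the counts $n_{\alpha i}$ with $\alpha\neq i$. Its coefficients are fixed and at most $2$ in absolute value.

From $\mv(q)\leq Kc$ and $\mv(q)\leq D(q)/c$ we get $\mv(q)\leq\sqrt{KD(q)}$, and similarly for $q^*$. Hence
\begin{align*}
|Y(q)-Y(q^*)|&\leq2\cdot2\eta K^2\,(\mv(q)+\mv(q^*))\\
&\leq12D^*/\sqrt K\leq12D^*/t.
\end{align*}
Every move has length at least $tc$, so $c\mv(q)$ and $c\mv(q^*)$ both lie in $[0,2D^*/t]$. Adding the three errors gives~\eqref{node1}.

\emph{Proof of~\eqref{node2}.} Write $G=G^k$ and $w=w_{k,b}$, and define
$$E_{vi}=\frac{\one\{q(v)=i\}}{\sqrt c},\qquad E^*_{ui}=\frac{\one\{q^*(u)=i+1\}}{\sqrt c}.$$
Let $T(q',q'')=\sum_{u,v}G_{uv}\one\{q'(u)>q''(v)\}$, so that $\ip{g^k}{x(q)}=T(q,q)$. Expanding the definitions shows that
\begin{align*}
T(q,q)-T(q^*,q)&=\ip{GE}{\Delta},\\
T(q^*,q)-T(q^*,q^*)&=-\ip{G^{\top}E^*}{\Delta}.
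\end{align*}
The columns of $E$ are orthogonal, and by the load bound their squared norms are at most $3$. Hence $\|GE\|\leq\sqrt{3w}$. Also, $\|E\|^2=|I|/c\leq K$. Every singular value of $G$ after the first $Kt^2$ is at most $\sqrt{w/(Kt^2)}$. So the component of $GE$ orthogonal to $U_k$ has norm at most $\sqrt w/t$. Together with~\eqref{proj}, this gives
$$|\ip{GE}{\Delta}|\leq\frac{\sqrt{3wD^*}}t+\frac{3\sqrt{wD^*}}t\leq\frac{5\sqrt{wD^*}}t.$$
The same argument applies to $G^\top E^*$. Now~\eqref{node2} follows from $2\sqrt{wD^*}\leq w+D^*$.
\end{proof}

\textbf{Step 3: Combining the lists.} We apply Block-Walk a second time, with the nodes of all levels as blocks. Because all levels are treated in one call, the error does not grow with their number. A labeling $q$ of the node $b$ is represented by the vector $(x(q),\sqrt{D(q)})$, whose last coordinate is private to $b$. Its score is $|x(q)|$. The tests are $g^1,\ldots,g^C$, restricted to the owned pairs and padded with zeros, with weight $1/C$ each.

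\begin{center}
\begin{tabular}{p{0.93\columnwidth}}
\hline
\textbf{KT-Cover}\\
For each base $e\in\{e_1,\ldots,e_C\}$, each $a$ and each $o$:\\
1: Output $e$. Let $B$ be the number of nodes.\\
2: For each node of level $1$, list all its labelings.\\
3: For each other node, list the labeling $p$. For every $D^*\in[2n^2]$, add the results of $W\lceil\ln(2B)\rceil$ independent calls as in Lemma~\ref{node}.\\
4: For all integers $1\leq\hat R\leq5n^2$ and $0\leq\hat\rho\leq\hat R$, call Block-Walk $2W$ times on these lists, with squared norm $\hat R$ and score $\hat\rho$.\\
5: For each resulting family of labelings, take a realization $y$, sort the elements by $y$, and output the permutation.\\
\hline
\end{tabular}
\end{center}

\begin{lemma}\label{one}
With probability at least $1/3$, KT-Cover outputs a permutation $\pi$ with $|d_k(\pi)-d_k(\pi^*)|=O(d_k(\pi^*)/t)$ for all $k$.
\end{lemma}
\begin{proof}
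Consider the base of Lemma~\ref{base} and the parameters and labelings of Lemma~\ref{decomp}. Put $x^*=\sum_bx(q_b^*)$. Since $\Phi_k$ is an $\ell_1$ distance,
\begin{align}\label{e1}
|\Phi_k(x^*)-d_k(\pi^*)|\leq36R/t.
\end{align}

Each $D(q_b^*)$ is an integer not exceeding $4R\leq2n^2$. By a union bound, with probability at least $1/2$ the list of every node $b$ contains a labeling $\hat q_b$ that satisfies the conclusions of Lemma~\ref{node} for $q_b^*$. At level $1$, and when $D(q_b^*)=0$, we simply take $\hat q_b=q_b^*$. Put $\hat x=\sum_bx(\hat q_b)$. Summing~\eqref{node1} and~\eqref{node2} over the nodes and using~\eqref{phi} gives
\begin{align}\label{e2}
|\Phi_k(\hat x)-\Phi_k(x^*)|=O((R+w_k)/t).
\end{align}

The family $(\hat q_b)$ is our target in line~4. It has score $\hat\rho=|\hat x|$ and squared norm
$$\hat R=|\hat x|+\sum_bD(\hat q_b)\leq R+O(R/t)+8R\leq10R\leq5n^2.$$
If $\hat R=0$, then $\hat x=x^e$, and the output $e$ suffices. Otherwise, one of the $2W$ calls with these parameters succeeds with probability at least $1-e^{-2}$. Let $(q_b)$ be its result, and let $x=\sum_bx(q_b)$. By Theorem~\ref{walk},
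\begin{gather*}
\sum_bD(q_b)\leq2\hat R,\qquad\big||x|-|\hat x|\big|\leq5\hat R/t,\\
|\ip{g^k}{x-\hat x}|\leq\sqrt{w_k\hat R}\,/t\quad\text{for all }k.
\end{gather*}
By Lemma~\ref{glue}, the permutation $\pi$ from line~5 has $\|x^\pi-x\|_1\leq6\hat R/t$. Consequently,
\begin{align}\label{e3}
|d_k(\pi)-\Phi_k(\hat x)|=O((R+w_k)/t).
\end{align}
The claim follows from~\eqref{e1}--\eqref{e3} and $R+w_k\leq7d_k(\pi^*)$.
\end{proof}

\textbf{Step 4: Shortening the list.} The last step is a standard energy decrement argument, as in~\cite{fk,ttv}.

\begin{lemma}\label{prune}
One can assign to every permutation, in time polynomial in $N$ and $t$, one of at most $(2C)^{O(t^2)}\log n$ \emph{signatures}, so that permutations $\pi,\pi'$ with equal signatures satisfy $|d_k(\pi')-d_k(\pi)|=O(d_k(\pi)/t)$ for all $k$.
\end{lemma}
\begin{proof}
Choose the base $e$ for $\pi$ by Lemma~\ref{base}. If $\pi=e$, the signature is $e$ alone. Otherwise, let $\bar R$ be the least power of $1+1/t$ that is at least $|x^\pi|$, and put $\eta=\sqrt{\bar R}/t$. Start with $z=0$. While some unit vector $g$ of the form $\pm g^k/\|g^k\|$ has $\ip{g}{x^\pi-z}>\eta$, add $\eta g$ to $z$. Each addition decreases $\|x^\pi-z\|^2$ by at least $\eta^2$, so there are at most $t^2$ of them.

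The signature consists of $e$, $\bar R$ and the sequence of vectors used. There are $O(Ct\log n)\,(2C+1)^{t^2}$ possibilities. If $\pi'$ has the same signature, then $\big||x^\pi|-|x^{\pi'}|\big|\leq\bar R/t$ and $|\ip{g^k}{x^\pi-x^{\pi'}}|\leq2\sqrt{w_k\bar R}/t$. Now apply~\eqref{phi} and Lemma~\ref{base}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Run KT-Cover independently $4n^2$ times, and keep one output of each signature. By Lemma~\ref{one}, the probability that some $\pi^*$ is missed by all runs is at most $n!\,(2/3)^{4n^2}\leq2^{-n}$. Otherwise, by Lemma~\ref{prune}, the remaining list is an $O(1/t)$-cover. Choose $t$ to be a sufficiently large constant multiple of $\lceil1/\epsilon\rceil$. The list then has the claimed size.

There are $C$ bases, $t$ values of $a$ and at most $Ktn$ offsets. Each choice has $O(n\log n)$ nodes. A node list has at most $K^K+Wn^{O(1)}$ members, and a call of Block-Walk has at most $K^2+C2^{K^4}$ tests. The total time is therefore bounded by a fixed polynomial in $N$ and $W$. Finally, $W\leq C^{O(t^2)}\exp(2^{O(t^3)})$.
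\end{proof}

\subsection{Objectives and partial rankings}
The cover is computed without reference to any objective. Each of the following problems is solved by inspecting it.

\begin{corollary}\label{cor}
Let $\cL$ be an $\epsilon$-cover.
\begin{enumerate}
\item Let $A:\bR_{\geq0}^C\to\bR_{\geq0}$ be nondecreasing in each coordinate and homogeneous of degree one. Then $\cL$ contains a $(1+\epsilon)$-approximate minimizer and a $(1-\epsilon)$-approximate maximizer of $A(d_1(\pi),\ldots,d_C(\pi))$.
\item If some permutation satisfies $l_k\leq d_k(\pi)\leq u_k$ for all $k$, then some $\pi\in\cL$ satisfies $(1-\epsilon)l_k\leq d_k(\pi)\leq(1+\epsilon)u_k$ for all $k$.
\item For any $r$ permutations, there are $r$ members of $\cL$ that reproduce all $rC$ distances to the classes within a factor $1\pm\epsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
Replace each permutation in question by a member of $\cL$ that represents it. In the first statement, monotonicity and homogeneity show that $A$ changes by a factor in $[1-\epsilon,1+\epsilon]$.
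\end{proof}

The first statement includes \textbf{MinMax} under $med$-$\tau$, for all weights $\lambda$ simultaneously. It also includes the geometric mean of the distances, the largest distance after discarding a prescribed number of classes, and the search for a permutation far from all classes. The second allows one to require that all classes be violated to the same extent. The third gives a $(1+\epsilon)$-approximation for $r$-center and $r$-median clustering of the classes, by trying $|\cL|^r$ tuples.

For the $min$-$\tau$ distance, treat each input ranking as its own class. A cover then preserves every individual distance, and hence every minimum of distances. All results hold with $M$ in place of $C$.

The input may also consist of partial rankings, that is, rankings with ties. The Kemeny distance $d_K(\pi,\sigma)$ from a permutation $\pi$ charges $1$ for each oppositely ordered pair and $1/2$ for each pair tied in $\sigma$. Let $\sigma^+$ and $\sigma^-$ resolve the ties of $\sigma$ in opposite orders. Then
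$$d_K(\pi,\sigma)=\tfrac12\big(d_\tau(\pi,\sigma^+)+d_\tau(\pi,\sigma^-)\big).$$
Replacing $\sigma$ by $\sigma^+,\sigma^-$ extends Theorem~\ref{main} to the $med$-$K$ distance. Making each such pair its own class extends it to $min$-$K$, again with $M$ in place of $C$. In both cases, the aggregates are permutations.

\begin{remark}
Apart from Lemma~\ref{base}, the proof uses only that $g^k$ has entries in $[0,1]$. Theorem~\ref{main} therefore applies to the feedback arc set costs of any $C$ weighted tournaments in which opposite arcs have total weight one. It suffices to let $e_k$ be a constant approximation for the $k$-th tournament, such as the $5$-approximation obtained by sorting by weighted number of wins~\cite{cfr}.
\end{remark}

\section{Optimality of the Exponent}
We now construct instances that require $C^{\Omega(1/\epsilon^2)}$ aggregates, even if distances need only be bounded from above. We use the familiar fact that the majority of $r$ independent signs has correlation of order $1/\sqrt r$ with each of them. A related square root effect underlies the lower bounds for strings in~\cite{aip}.

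\begin{theorem}\label{lower}
Let $0<\epsilon\leq1/12$ and $C\geq\epsilon^{-4}$. There are $C$ singleton classes on $n\leq2^{1/\epsilon^2}C$ elements for which every $\epsilon$-Pareto set has at least $C^{1/(128\epsilon^2)}$ members.
\end{theorem}
\begin{proof}
Let $r$ be the largest odd integer smaller than $1/(32\epsilon^2)$, so that $r\geq1/(64\epsilon^2)$. Let $m$ be the largest integer with $2r2^m\leq C$. Then $2^m\geq C/(4r)\geq\sqrt C$. Put $\Omega=\mathbb F_2^m\times\{\pm1\}^r$ and $n=2|\Omega|$.

Index the pairs $(1,2),(3,4),\ldots,(n-1,n)$ by $\Omega$. For $s\in\{\pm1\}^\Omega$, let $\sigma_s$ be obtained from the identity by swapping the pairs at which $s=-1$. Conversely, for any permutation $\pi$, let $s(\pi)$ have entry $-1$ at those of these pairs that $\pi$ inverts, and $+1$ at the others. Write $[s,s']$ for the average of $ss'$ over $\Omega$. Then
\begin{align}\label{embed}
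d_\tau(\pi,\sigma_s)\geq\tfrac12|\Omega|\,\big(1-[s(\pi),s]\big),
\end{align}
with equality if $\pi=\sigma_{s(\pi)}$.

For $i\in[r]$ and $\alpha\in\mathbb F_2^m$, define $s_{i,\alpha}(\xi,b)=b_i(-1)^{\alpha\cdot\xi}$. The classes are the $2r2^m$ permutations $\sigma_{\pm s_{i,\alpha}}$, with repetitions to reach $C$. For $\boldsymbol\alpha=(\alpha_1,\ldots,\alpha_r)$, let $s_{\boldsymbol\alpha}$ be the coordinatewise majority of $s_{1,\alpha_1},\ldots,s_{r,\alpha_r}$. For fixed $\xi$ and uniform $b$, these $r$ signs are independent and uniform. Averaging first over $b$ and then over $\xi$ gives
$$[s_{\boldsymbol\alpha},s_{i,\alpha}]=\vartheta\,\one\{\alpha=\alpha_i\},\quad\vartheta=2^{1-r}\binom{r-1}{\frac{r-1}2}.$$
The standard estimate of the central binomial coefficient gives $\vartheta\geq1/\sqrt{2r}>4\epsilon$.

Suppose that $d_k(\pi)\leq(1+\epsilon)d_k(\sigma_{s_{\boldsymbol\alpha}})$ for all $k$. Applying~\eqref{embed} to both $s_{i,\alpha}$ and $-s_{i,\alpha}$, we obtain
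$$\big|[s(\pi),s_{i,\alpha}]-\vartheta\,\one\{\alpha=\alpha_i\}\big|\leq2\epsilon<\vartheta/2$$
for all $i$ and $\alpha$. Hence $\pi$ determines $\boldsymbol\alpha$. An $\epsilon$-Pareto set therefore has at least $2^{mr}\geq C^{r/2}$ members.
\end{proof}

These instances have $N\leq2^{1/\epsilon^2}C^2$. Thus no algorithm can output an $\epsilon$-cover in time $f(\epsilon)N^{o(1/\epsilon^2)}$, whatever the function $f$. A logarithmic dependence of the list size on $n$ is also necessary: For a single input ranking, all distances from $0$ to $\binom n2$ occur.

Theorem~\ref{lower} concerns lists rather than one fixed objective. For \textbf{MinMax} alone, \eqref{embed} embeds the binary closest string problem without changing its optimum. By~\cite{cygan}, a deterministic scheme with running time $f(\epsilon)N^{O(1)}$ would then imply FPT${}={}$W[1].

We have not obtained the analogue of Theorem~\ref{main} for the Spearman footrule. There, a long move shifts the positions of all the elements that it passes, and the distance is no longer approximately additive over the nodes. Aggregates with ties, and a singly exponential function $f$, are also left open.

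\begin{thebibliography}{99}
\bibitem{kemeny} J.~G. Kemeny, ``Mathematics without numbers,'' \emph{Daedalus}, vol.~88, 1959.
\bibitem{btt} J.~Bartholdi, C.~A. Tovey, and M.~A. Trick, ``Voting schemes for which it can be difficult to tell who won the election,'' \emph{Social Choice and Welfare}, vol.~6, 1989.
\bibitem{acn} N.~Ailon, M.~Charikar, and A.~Newman, ``Aggregating inconsistent information: Ranking and clustering,'' \emph{J. ACM}, vol.~55, 2008.
\bibitem{ks} C.~Kenyon-Mathieu and W.~Schudy, ``How to rank with few errors,'' in \emph{Proc. STOC}, 2007.
\bibitem{bachmaier} C.~Bachmaier, F.~J. Brandenburg, A.~Glei{\ss}ner, and A.~Hofmeier, ``On the hardness of maximum rank aggregation problems,'' \emph{J. Discrete Algorithms}, vol.~31, 2015.
\bibitem{madarasi} P.~Madarasi, ``The complexity of Kemeny aggregation with three rankings,'' arXiv:2607.28588, 2026.
\bibitem{lm} P.~Li and O.~Milenkovic, ``Multiclass MinMax rank aggregation,'' arXiv:1701.08305, 2017.
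\bibitem{ac} Y.~H.~Y. Alvin and D.~Chakraborty, ``Approximate maximum rank aggregation: Beyond the worst-case,'' in \emph{Proc. FSTTCS}, 2023.
\bibitem{py} C.~H. Papadimitriou and M.~Yannakakis, ``On the approximability of trade-offs and optimal access of web sources,'' in \emph{Proc. FOCS}, 2000.
\bibitem{lmw} M.~Li, B.~Ma, and L.~Wang, ``On the closest string and substring problems,'' \emph{J. ACM}, vol.~49, 2002.
\bibitem{ms} B.~Ma and X.~Sun, ``More efficient algorithms for closest string and substring problems,'' \emph{SIAM J. Comput.}, vol.~39, 2009.
\bibitem{cygan} M.~Cygan, D.~Lokshtanov, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh, ``Lower bounds for approximation schemes for Closest String,'' arXiv:1509.05809, 2015.
\bibitem{hr} M.~Hardt and G.~N. Rothblum, ``A multiplicative weights mechanism for privacy-preserving data analysis,'' in \emph{Proc. FOCS}, 2010.
\bibitem{ttv} L.~Trevisan, M.~Tulsiani, and S.~Vadhan, ``Regularity, boosting, and efficiently simulating every high-entropy distribution,'' in \emph{Proc. CCC}, 2009.
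\bibitem{rz} D.~Russo and J.~Zou, ``Controlling bias in adaptive data analysis using information theory,'' in \emph{Proc. AISTATS}, 2016.
\bibitem{arora} S.~Arora, ``Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems,'' \emph{J. ACM}, vol.~45, 1998.
\bibitem{fk} A.~Frieze and R.~Kannan, ``Quick approximation to matrices and applications,'' \emph{Combinatorica}, vol.~19, 1999.
\bibitem{dg} P.~Diaconis and R.~L. Graham, ``Spearman's footrule as a measure of disarray,'' \emph{J. Royal Statist. Soc. B}, vol.~39, 1977.
\bibitem{egor} G.~P. Egorychev, ``The solution of van der Waerden's problem for permanents,'' \emph{Adv. Math.}, vol.~42, 1981.
\bibitem{falik} D.~I. Falikman, ``Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix,'' \emph{Math. Notes}, vol.~29, 1981.
\bibitem{zink} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
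\bibitem{cfr} D.~Coppersmith, L.~Fleischer, and A.~Rudra, ``Ordering by weighted number of wins gives a good ranking for weighted tournaments,'' \emph{ACM Trans. Algorithms}, vol.~6, 2010.
\bibitem{aip} A.~Andoni, P.~Indyk, and M.~P\u{a}tra\c{s}cu, ``On the optimality of the dimensionality reduction method,'' in \emph{Proc. FOCS}, 2006.
\end{thebibliography}
\end{document}
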